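# Separating the Vertices of the n-Cube with Two or Three Nested Convex Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the number of hyperplanes needed to realize a Boolean function as a convex recursive deletion region depends on the depth of the recursion. For almost all functions of $n$ variables, two nested polytopes suffice with $(1+o(1))2^n/(n\log_2 n)$ hyperplanes, and no deeper nest does asymptotically better. In the worst case the number is $2^{n-1}$ at depth one, of order $2^n/n$ at depth two, and of order $2^n/(n\log n)$ at every depth from three on. The proof constructs a vanishing fraction of the vertices whose removal lets hyperplanes make use of the gates of a small Boolean circuit, nearly everywhere in the cube.

## §1 Introduction

Let $Q_n=\{0,1\}^n$. A *nest of depth $p$* is a sequence of convex polytopes, not necessarily bounded,
$$\mathbb R^n=C_0\supset C_1\supset\dots\supset C_p ,$$
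in which $C_i$ arises from $C_{i-1}$ by deleting finitely many half-spaces. These half-spaces are the *cuts of round $i$*, and the *size* of the nest is the total number of cuts. The nest *represents* $f:Q_n\to\{0,1\}$ if $f$ is constant on the vertices of each shell $C_{i-1}\setminus C_i$ and on those of $C_p$.

The true vertices of $f$ are then those of a convex recursive deletion (CoRD) region. Shonkwiler [11] introduced these regions and implemented them by two-layer threshold nets, with a hidden neuron for each hyperplane. On the cube a nest is also known as a linear, or threshold, decision list [1], [12], and $p$ is its alternation depth [10].

Let $L_p(f)$ be the least size of a nest of depth at most $p$ representing $f$, where $p=\infty$ is allowed. Put $L_p(n)=\max_f L_p(f)$. We ask how many hyperplanes the recursion saves, and how deep it must go to save them.

Depth one is the problem of describing a set of vertices by linear inequalities. Jeroslow [7] showed that $2^{n-1}$ may be needed, and Zuev and Lipkin [13] studied almost all functions. For unrestricted depth, covering codes give $O(2^n/n)$ and counting threshold functions gives $\Omega(2^n/n^2)$. The same gap is recorded for two-layer nets in [6, §8]. Exponential lower bounds for explicit functions appear in [3], [12]. Podolskii and Prior [10] show that depth gives a strict hierarchy for particular functions.

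For typical functions and for the worst case, we find that the hierarchy stops almost at once. With logarithms to the base 2, the Main Theorem (§5) gives the following values of $L_p$.

| depth | almost all $f$ | worst case |
|---|---|---|
| $p=1$ | $\Omega(2^n/n)$ | $2^{n-1}$ |
| $p=2$ | $(1+o(1))\,2^n/(n\log n)$ | $\Theta(2^n/n)$ |
| $3\le p\le\infty$ | $(1+o(1))\,2^n/(n\log n)$ | $\Theta(2^n/(n\log n))$ |

The lower bounds are short (§2). The substance lies in the upper bounds of order $2^n/(n\log n)$. For a random function, no single cut of the untouched cube can remove $10n$ vertices of one value. Yet after one preparatory round of negligible size, all the false vertices can be removed at a rate of order $n\log n$ per cut.

The preparatory round clears a sparse set $R$ that does not depend on the function. This set plays the part of a Nikodym set [9]: almost every vertex belongs to many half-spaces whose vertices, with a few chosen exceptions, all lie in $R$. It is constructed in the Main Lemma (§3).

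Several ingredients are borrowed. The counting argument uses Chow's parameters [4]. Sorting inputs by a short pattern of function values is Lupanov's device [8]. The translation of circuits into clauses is standard (cf. [5]). The energy (4.1) is a form of the staircase triangulation, which Castillo and Ferroni [2] lift with auxiliary coordinates to obtain 0/1-polytopes with nearly $n!$ facets.

Throughout, $n$ is large and $\lambda=\lceil\log n\rceil$. The *density* of a subset is its fraction of the ambient set, and $[\,\cdot\,]$ is the indicator of a statement.

## §2 Elementary Bounds

We use three facts about the cube.

First, the vertices in a half-space induce a connected subgraph. Indeed, one can move from any of them to an extreme vertex by changing one coordinate at a time in the favorable direction.

Second, a *star*, meaning a vertex together with any set of its neighbors, is the trace of a half-space. Take the vertex as origin and let $I$ index the chosen neighbors. Then
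$$D(z)=\sum_{i\in I}z_i+2\sum_{i\notin I}z_i-1 \tag{2.1}$$
is $-1$ at the center, $0$ at the chosen neighbors, and at least $1$ at all other vertices.

Third, if $k+1$ is a power of two, then $Q_k$ splits into $k+1$ cosets of the Hamming code. Each coset is *dominating*: every vertex is within distance one of it.

**Lemma 1.** *Fix $0<\varepsilon<1$. At most $2^{(1-\varepsilon+o(1))2^n}$ functions have $L_\infty(f)\le(1-\varepsilon)2^n/(n\log n)$.*

**Proof.** Let $V\subset Q_n$ and $A=\{x\in V:E(x)\le0\}$ with $E$ affine. Suppose $A'\subset V$ has the same cardinality and vector sum as $A$. Then $E$ has equal sums over $A\setminus A'$ and $A'\setminus A$, which forces $A'=A$.

Apply the $m$ cuts of a nest one at a time, and let the $j$th remove $k_j$ new vertices. Given $k_j$ and the sets removed earlier, these vertices are determined by their sum, which has at most $(k_j+1)^n$ values. Since $\sum k_j\le2^n$, the number of functions represented is at most
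$$2^{m+1}\binom{2^n+m}{m}\Big(1+\frac{2^n}{m}\Big)^{nm}.$$
Substitute $m=\lfloor(1-\varepsilon)2^n/(n\log n)\rfloor$. ∎

The next estimates are of a familiar kind (cf. [7], [10], [13]). We include them for completeness.

**Lemma 2.** *We have $L_1(n)=2^{n-1}$ and $2^{n-1}/n\le L_2(n)\le2^{n+2}/n$. Almost all $f$ have $L_1(f)\ge2^n/(21n)$.*

**Proof.** At depth one, cut off the vertices of the smaller class singly. At depth two, use a Hamming code on at least half the coordinates to get a dominating set of size at most $2^{n+1}/n$. Cut off its true vertices singly. Then cut off, at each of its vertices, the star formed with the false neighbors.

Now let $f$ be parity, and let round $i$ have $m_i$ cuts. By connectedness a cut of round 1 contains at most one vertex, so $L_1(f)=2^{n-1}$. At depth two, one whole class must be cut off, say the even one. At most $nm_1$ even vertices are equal or adjacent to a vertex removed in round 1. Any other even vertex is alone in its cut. Hence $nm_1+m_2\ge2^{n-1}$.

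Finally, we count the half-space traces with exactly $10n$ vertices. Take an extreme vertex as origin, so that the weights are nonnegative, and single out the $i=\lceil5\sqrt n\rceil$ lightest coordinates. A member of the trace has at most one 1 outside these, since otherwise the trace would contain all $\binom i2>10n$ pairs among them. Counting vector sums as in Lemma 1 gives at most
$$2^n\big(n(10n+1)\big)^i\binom{11n}{n}\le2^{6n+o(n)}$$
traces. A random $f$ is constant on a given one with probability $2^{1-10n}$. Every larger trace contains one of these, as one sees by perturbing and translating the hyperplane. So for almost all $f$, every cut of round 1 has fewer than $10n$ vertices, while both classes have $(1+o(1))2^{n-1}$. ∎

## §3 Caps Corresponding to Circuits

**Definition.** Let $R\subset Q_N$. A set $A\subset Q_N$ is an *$R$-cap* if some half-space $H$ satisfies $A\subset H\cap Q_N\subset A\cup R$.

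Single vertices are $R$-caps, and an $R$-cap remains one when $R$ is enlarged.

**Definition.** Let $q=w^2$ with $w$ a power of two, and let $a,b\ge0$. A *state* is a pair
$$(y,\tau)\in\{0,\dots,q-1\}^b\times\{0,1\}^a .$$
We call $y_c$ the symbol on *board* $c$. A *model* is this set of states together with a Boolean circuit $\Gamma$, of fan-in at most two, whose inputs are the bits of a state. Let $g$ be the number of nodes of $\Gamma$, inputs included. The *features* of a state are the $bq$ indicators $[y_c=v]$ and the values of the $g$ nodes. A set of states is *definable* if it has the form $\{E\le0\}$ with $E$ an affine function of the features.

**Main Lemma.** *Let $N\le n$ and $w\ge\lambda^{30}$, and suppose that*
$$(1+3/\lambda)\,bq+\lambda^{200}(g+bw)\le N. \tag{3.1}$$
*Then there are a set $R\subset Q_N$ of density at most $\lambda^{-12}$ and a random injection $\iota$ of the states into $Q_N$ with the following properties.*

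*(i) Every outcome of $\iota$ maps every definable set onto an $R$-cap.*

*(ii) If $\tau$ is fixed and $y$ is uniform and independent of $\iota$, then $\Pr(\iota(y,\tau)=x)\ge(1-1/\lambda)2^{-N}$ for all $x$ outside one exceptional set of density at most $n^{-3}$.*

**Proof.** We describe the states by clauses and attach linear checks to the clauses, so that a false clause makes a check vanish. The states will go to vertices where exactly $t$ checks vanish. Since $t$ will be far above the average, vertices with more than $t$ vanishing checks are much rarer still.

*Step 1: clauses.* Give each board $w'=w+\lfloor w/\lambda\rfloor$ rows and $w'$ columns. Rows and columns are called *lines*. The rows of a board form one *side*, and its columns form another.

Extend $\Gamma$ as follows. Each line gets an input called its *flag* and $\log w$ inputs called its *address*. On each side, compute the bitwise OR of the addresses of the flagged lines. Feed the two results for board $c$ to $\Gamma$ as the two base-$w$ digits of $y_c$. A further node $ok$ tests that every board has exactly one flagged row. After inserting copy gates, we have a circuit with $O(g+bw\lambda)$ nodes and fan-out at most two.

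For each node $u$ introduce two Boolean variables $u^0,u^1$, intended to mean $[u=0]$ and $[u=1]$, and the *pair clause* $u^0\vee u^1$. For each gate $u=\varphi(u_1,u_2)$ and all $i,j\in\{0,1\}$, introduce the clause
$$u_1^{1-i}\vee u_2^{1-j}\vee u^{\varphi(i,j)},$$
and treat gates with one input likewise. These clauses and the pair clauses are the *node clauses*.

A *setting* chooses $w$ *live* lines on each side and numbers them $0,\dots,w-1$. Given a setting, introduce a *square variable* at each crossing of a live row with a live column. For each live line with flag $u$, introduce the *line clause*, which is the disjunction of $u^0$ and the square variables on that line. Every node variable occurs in at most nine clauses.

Prescribe the following values. The node $ok$ is 1, the address of each live line is its number, and the flags and addresses of the other lines are 0. Put
$$G=\sum_{\text{pair and line clauses}}(\text{number of true variables}-1)\ +\sum_{u\text{ prescribed to be }i}u^{1-i}.$$

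On assignments satisfying all clauses, $G$ is a nonnegative integer. If $G=0$ there, then the node variables describe a correct computation with the prescribed values, and the flag of each live line equals its number of true squares. Each board therefore has exactly one true square. Thus the satisfying assignments with $G=0$ correspond bijectively to the states, and each feature is one of the variables.

*Step 2: checks.* Let $F$ be a field of characteristic two with $\lambda^{20}<|F|\le2\lambda^{20}$. Take $\lambda$ *checks* for each node clause and one check for each line, live or not. Let $K$ be the number of checks. We define an $\mathbb F_2$-linear map $\Psi:Q_N\to F^K$ by listing the images of the coordinate vectors.

- Each crossing of a row and a column gets one coordinate. Its image is 1 at the checks of these two lines and 0 elsewhere.
- Each node variable gets a coordinate of its own for every vector having at most nine nonzero entries, all at checks of clauses in which the variable can occur.
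- The remaining coordinates have image 0.

The first kind number $bw'^2\le(1+3/\lambda)bq$. The second kind number at most $(9\lambda|F|)^9=O(\lambda^{189})$ per variable. So (3.1) leaves enough room. The coordinates of the second kind make $\Psi$ surjective. Note that $\Psi$ does not depend on a setting.

Put $t=\lfloor K/\lambda^2\rfloor$. Call a word of $F^K$ *regular* if

- it has exactly $t$ zeros;
- each node clause has a check with nonzero entry;
- each side has at most $w/(3\lambda)$ zeros, and between 1 and $w/(3\lambda)$ ones.

In a uniform word with exactly $t$ zeros, $j$ given entries are all 0 with probability at most $\lambda^{-2j}$. The same bound holds for their all being 1. Hence a given node clause fails with probability at most $\lambda^{-2\lambda}$. A given side has too many zeros or too many ones with probability at most $2(6e/\lambda)^{w/(3\lambda)}$. A side with at most $w/(3\lambda)$ zeros has no 1 with probability at most $(1-1/|F|)^w\le e^{-\lambda^{10}/2}$. There are at most $n$ clauses and sides, so at least half of these words are regular.

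Let $X$ be the preimage under $\Psi$ of the regular words, and let $R_0$ be the preimage of the words with more than $t$ zeros. For $j\ge t$, the numbers of words with $j+1$ and with $j$ zeros have ratio
$$\frac{K-j}{(j+1)(|F|-1)}\le\lambda^{-18}.$$
Consequently
$$|R_0|\le4\lambda^{-18}|X|. \tag{3.2}$$

*Step 3: the embedding.* Draw a uniform regular word $v$. On each side choose at random one entry equal to 1, and redraw it uniformly from $F\setminus\{0,1\}$. Call the result $v'$. Each side has at least $w$ lines with $v'\notin\{0,1\}$. Choose a setting uniformly among those whose live lines are all of this type. For each node clause select its first check at which $v\ne0$. These checks, and those of the live lines, are the *live checks*, one for each clause.

In each clause we give the variables values in $F$. In a line clause the square variables get 1, and the flag variable gets that line's entry of $v'$. In a node clause, which has at most three variables, they get a uniformly random $\mathbb F_2$-linearly independent tuple, drawn independently of everything else.

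Assign to each variable its coordinate whose image has these values at the live checks of its clauses and is zero elsewhere. Choose $x_0$ uniformly subject to $\Psi(x_0)$ being 0 at the live checks and equal to $v'$ at the others. Identify an assignment of the variables with the vertex obtained from $x_0$ by flipping the coordinates of the true variables. This identifies the assignments with the vertices of a face $Q'$ of $Q_N$. By Step 1 it gives an injection $\iota_0$ of the states.

The $t$ zeros of $v$ remain zeros of $\Psi$ throughout $Q'$. If an assignment falsifies a clause, the live check of that clause vanishes too, so the vertex lies in $R_0$.

Let $A=\{E\le0\}$ be definable, and let $d$ be the Hamming distance to $Q'$. The functions $d$, $G$ and $E$ are affine in the coordinates. For large $\Lambda$, consider the half-space
$$\Lambda^2d+\Lambda G+E\le0 .$$
It meets the cube only in $Q'$, and the satisfying assignments in it are exactly those of $\iota_0(A)$. So $\iota_0(A)$ is an $R_0$-cap.

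*Step 4: its distribution.* We claim that $\iota_0(y,\tau)$ is uniform on $X$ when $y$ is uniform. Condition on the zero set of $v$ and on the number of ones on each side.

Consider a side with $J$ ones. There $v'$ is uniform among the words with the given zeros and $J-1$ ones. The word $\Psi(\iota_0(y,\tau))$ agrees with $v'$ on this side, except that it is 1 at the line through the true square. That line is uniform among those where $v'\notin\{0,1\}$. The result is therefore uniform among the words with the given zeros and $J$ ones, independently for different sides.

At the live check of a node clause, the entry is a nonempty sum from a uniform linearly independent tuple. It is therefore uniform in $F\setminus\{0\}$, independently of the other entries. The remaining checks keep their entries from $v$.

Thus $\Psi(\iota_0(y,\tau))$ has the same law as $v$. Since $x_0$ is uniform in its coset of $\ker\Psi$, the claim follows.

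*Step 5: translates.* Draw $T=\lceil\lambda^42^N/|X|\rceil$ independent uniform vectors $z_1,\dots,z_T\in Q_N$. The number of translates $X\oplus z_i$ containing a given vertex is binomial with mean $T|X|/2^N\ge\lambda^4$. It falls below $1-1/\lambda$ times its mean with probability at most $e^{-\lambda^2/2}\le n^{-3}$. Fix the $z_i$ so that this happens on a set of density at most $n^{-3}$.

Put $R=\bigcup_i(R_0\oplus z_i)$, and let $\iota=\iota_0\oplus z_i$ with $i$ uniform. By (3.2), $R$ has density at most $8\lambda^{-14}$. Translations are affine symmetries of the cube, so Step 3 gives (i). Step 4 gives (ii). ∎

## §4 Caps of One Color

Choose $k$ so that $k+1$ is a power of two in $(n/(2\lambda),\,n/\lambda]$, and put $N=n-k$. Fix $0<\varepsilon<1/2$. We apply the Main Lemma to three models, one for each lemma below. From now on $R\subset Q_N$ is the union of the three resulting sets. It depends only on $n$ and $\varepsilon$, and has density at most $3\lambda^{-12}$.

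The first model disposes of small remainders.

**Lemma 3.** *Every $S\subset Q_N$ is a union of at most $4\lambda^{204}|S|/n+4n^{-3}2^N$ $R$-caps.*

**Proof.** Let $m$ be a power of two in $(n/(2\lambda^{204}),\,n/\lambda^{204}]$. Use no boards, and let $\tau=(\tau_1,\dots,\tau_{3\lambda})$ with $0\le\tau_j<m$. The circuit computes each $[\tau_j=i]$ and its product with each bit of $\tau$. Then $g=O(m\lambda^3)$, and (3.1) holds.

Suppose $S$ has density at least $4n^{-3}$. By (ii), some $\iota^{-1}(S)$ has at least $n^{-3}m^{3\lambda}\ge(m/2)^{3\lambda}$ elements. So some $\tau_j$ takes at least $m/2$ values on it. For each such value $i$ choose one element $\tau^{(i)}$ taking that value.

The chosen set is defined by $\sum_i[\tau_j=i]\,d_i(\tau)\le0$, where $d_i$ is the Hamming distance to $\tau^{(i)}$, or the constant 1 if there is no $\tau^{(i)}$. So $S$ contains an $R$-cap of size at least $m/2$. Remove such caps until the density is below $4n^{-3}$, and take the rest singly. ∎

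The second model handles arbitrary colorings.

**Lemma 4.** *For every coloring of $Q_N$ with at most $n^{0.02}$ colors, $Q_N$ is a union of $O(2^N/n)$ monochromatic $R$-caps.*

**Proof.** Put $\alpha=n^{-0.03}$. It suffices to show that every set of density at least $4\alpha$ contains an $R$-cap of size $\Omega(n)$. Removing such caps from the color classes leaves total density at most $4n^{-0.01}$. Lemma 3, applied to each color, covers this remainder with $o(2^N/n)$ caps.

*The model.* Let $q$ be a power of four in $[n^{0.9},4n^{0.9})$, and put $b=\lfloor N/(2q)\rfloor$ and $h=q/2$. Write $y_c=(i_c,s_c)$ with $0\le i_c<h$ and $s_c\in\{0,1\}$. Let $\tau=(\nu,j)$, where $0\le j<h$ and the *name* $\nu$ has $P$ values, $P$ being a power of two in $[n^{0.07},2n^{0.07})$. The circuit computes

- the indicator of each name, and its products with the bits of every $y_c$ and every $i_c\oplus j$;
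- the indicator of each value of $\tau$, and its products with the bits of $\sum_cs_c$.

Then $g=O(n^{0.97}\lambda)$, and (3.1) holds. By (ii), the given set has a preimage $S$ of density at least $2\alpha$ under some outcome of $\iota$. Call a name *good* if $S$ has density at least $\alpha$ among the states with that name. There are at least $\alpha P\ge n^{0.04}$ good names.

*Choosing the states.* Regard each of the $bh$ pairs $(c,i)$ as a *switch*, initially in position 0. As long as at least half the switches are in position 0, make a *pass* as follows, using a new good name $\nu$.

Independently for each board, choose a uniform $o_c\in\{0,\dots,h-1\}$, and declare the board active or passive with equal probabilities. For each $j$ define a *base* $y^j$ as follows.

- An active board shows $(i,s)$, where $i=j\oplus o_c$ and $s$ is the position of switch $(c,i)$.
- A passive board shows $(o_c,s)$, where $s$ is opposite to the position of switch $(c,o_c)$.

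Whatever the positions of the switches, each $y^j$ is exactly uniform.

For each active board showing a symbol $(i,0)$ in $y^j$, form a *candidate* from $(y^j,\nu,j)$ by changing that symbol to $(i,1)$. Keep the candidate if it lies in $S$. At the end of the pass, move the switch $(c,i)$ of each kept candidate to position 1. A switch yields at most one candidate in a pass.

Let $U(y)$ count the boards with $y_c=(i,1)$ for a switch $(c,i)$ in position 0. The expected number of candidates equal to $(y,\nu,j)$ is $q^{-b}U(y)$. For uniform $y$, the count $U(y)$ is a sum of independent indicators with mean at least $b/4$. So $U(y)\ge b/8$ except with probability $e^{-b/32}$. The expected number of kept candidates is therefore at least
$$h(\alpha-e^{-b/32})\,b/8\ge\alpha bh/16 .$$
Fix choices achieving this. The process ends within $8/\alpha+1$ passes, so the good names suffice. The kept candidates form a set $A\subset S$ with $|A|\ge bh/2=\Omega(n)$.

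*Definability.* Number the passes. Let $d(c,i)$ be the number of the pass that moved switch $(c,i)$, or a number larger than all of these if none did. For a state whose name belongs to pass $\pi$, impose the conditions

- $i_c\oplus j=o_c$ on active boards;
- $y_c=y^j_c$ on passive boards;
- $\sum_cs_c$ exceeds its value at $y^j$ by one.

Adding up bitwise mismatches, together with the indicators of the unused names, gives an affine function $E_1\ge0$ of the features. It vanishes exactly when the name is used and the conditions hold.

For a state with the name of pass $\pi$, let $E_2$ be $\sum_cs_c\,(d(c,i_c)-\pi)$ minus the value of this sum at $y^j$. This too is given by a single affine function of the features.

When $E_1=0$, the value $E_2$ is the sum of $|d(c,i_c)-\pi|$ over the boards where $y$ differs from $y^j$. So $E_1=E_2=0$ exactly when $y$ differs from the base on one board, at a switch moved in pass $\pi$. Hence $A=\{\Lambda E_1+E_2\le0\}$ for large $\Lambda$. ∎

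The third model gives the sharp constant for random colorings.

**Lemma 5.** *Let $n^{1-\varepsilon}/2\le C\le n^{1-\varepsilon}$. Color the vertices of $Q_N$ independently and uniformly with $C$ colors. The least number of monochromatic $R$-caps covering $Q_N$ has expectation at most $(1+o(1))2^N/n$.*

**Proof.** *The model.* Let $w$ be a power of two in $[n^{\varepsilon/8},2n^{\varepsilon/8})$, and put
$$q=w^2,\qquad b=\lfloor(1-5/\lambda)N/q\rfloor,\qquad \ell=\lfloor(1-1/\lambda)bq\rfloor=(1-o(1))n .$$
Let $\tau$ be an integer with $\lambda$ bits. The circuit computes the indicator of each value of each base-$w$ digit of each $y_c$, the products of these indicators with the bits of $\tau$, and the products of pairs of bits of $\tau$. Then $g=O(bw\lambda)$, and (3.1) holds.

Put $\Omega=\mathbb Z_q^b\times\{0,\dots,\ell-1\}$. A *path* is a sequence $(y^\tau,\tau)$, $0\le\tau<\ell$, in which each step adds 1 to the symbol on one board. It is *balanced* if no board is used more than $q-w$ times. By Chernoff's bound, a uniform path is unbalanced with probability at most $be^{-\Omega(q/\lambda^2)}\le n^{-3}$.

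*Every subset of a balanced path is definable.* Let
$$\operatorname{pos}_c(y_c)=\big(y_c-w\lfloor y^0_c/w\rfloor\big)\bmod q .$$
This is a function of the high digit of $y_c$ plus a function of the low digit. Along a balanced path it never wraps around.

Number the steps $1,\dots,\ell-1$. Suppose each symbol $y_c$ occurs on board $c$ somewhere on the path. Let $J(y)$ consist of the steps that, on each board $c$, lead from $y_c^0$ to $y_c$. Then $|J(y)|=\sum_c(\operatorname{pos}_c(y_c)-\operatorname{pos}_c(y^0_c))$. Therefore
$$E=\sum_{j\in J(y)}\big(j-\tfrac12\big)-\tau|J(y)|+\frac{\tau^2}2=\sum_{j\in J(y)\triangle\{1,\dots,\tau\}}\big|j-\tfrac12-\tau\big| \tag{4.1}$$
is affine in the features. Give a large weight to the indicators of the symbols that do not occur. Then $E=0$ on the path, and $E\ge1/2$ at all other states.

A term $d_0+\sum_{j\in J(y)}d_j$ is also affine in the features, and it can take any prescribed values along the path. Add a small such term that is zero on the desired subset and positive on the rest of the path. This defines the subset.

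*Covering a random subset of $\Omega$ by paths.* Let $0<\rho<1$. Take a Poisson process of uniform paths with expected number $\rho q^b$. Each state is then visited by $\rho$ paths on average. We couple this process with a set $S\subset\Omega$ that contains each state independently with probability $\rho$.

Examine the states level by level, in a fixed order within each level, and reveal which paths visit each. Let $P_\xi$ be the conditional probability that $\xi$ is visited, given everything revealed earlier. Using fresh coins, put $\xi$ in $S$ with conditional probability exactly $\rho$, making this event overlap the event of a visit as much as possible. Then $S$ has the required law, and
$$\Pr(\xi\in S\text{ and }\xi\text{ is unvisited})=\mathbb E(\rho-P_\xi)^+ .$$

At level 0 we have $P_\xi=1-e^{-\rho}$. At a later level, let $\eta$ be one of the $b$ predecessors of $\xi$. Let $r_{\eta\xi}$ count the successors of $\eta$ not yet examined, including $\xi$, and let $M_{\eta\xi}$ count the paths at $\eta$ whose next state has not yet been revealed. Each of these paths goes to $\xi$ independently with conditional probability $1/r_{\eta\xi}$. Thus
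$$P_\xi\ge1-e^{-W_\xi},\qquad W_\xi=\sum_\eta M_{\eta\xi}/r_{\eta\xi}.$$

For fixed $\xi$, the $M_{\eta\xi}$ are independent Poisson variables with means $\rho r_{\eta\xi}/b$. So $W_\xi$ has mean $\rho$ and variance $(\rho/b)\sum_\eta1/r_{\eta\xi}$. For fixed $\eta$, the numbers $r_{\eta\xi}$ run through $1,\dots,b$. The average variance over a level is therefore at most $\rho\lambda/b$. Since $(\rho-P_\xi)^+\le\rho^2/2+|W_\xi-\rho|$, the expected number of states of $S$ lying on no balanced path of the process is at most
$$\rho|\Omega|\Big(\frac\rho2+\sqrt{\frac{\lambda}{\rho b}}+n^{-3}\Big). \tag{4.2}$$

*Covering the cube.* Draw $T=\lceil\lambda^42^N/|\Omega|\rceil$ independent outcomes $\iota_1,\dots,\iota_T$, and put $\mu=T|\Omega|/2^N\in[\lambda^4,\lambda^4+1]$. By (ii), injectivity and Chernoff's bound, we can fix them so that all but a fraction $2n^{-3}$ of the vertices lie in at least $1/\theta$ of the images $\iota_i(\Omega)$, where $1/\theta=(1-2/\lambda)\mu$.

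Let each vertex select some of the images containing it, each with marginal probability $\theta$. Different vertices act independently of one another and of the colors. A vertex lying in at least $1/\theta$ images can do this so that it always selects at least one, and we require that it does.

Fix an image and a color. The vertices of that color which select that image form an independent random subset of it, with $\rho=\theta/C$. Draw paths from their conditional law given this subset, under the coupling above. The part of the subset on each balanced path is a monochromatic $R$-cap. Summing over images and colors, the expected number of these caps is at most
$$TC\rho q^b=\theta\mu2^N/\ell=(1+o(1))2^N/n .$$

Here $\rho\le n^{-1/2}$ and $\rho b\ge n^{3\varepsilon/4-o(1)}$. By (4.2), the uncovered vertices have expected density $O(n^{-\varepsilon/4})$. Lemma 3, applied to each color, covers them with an expected $o(2^N/n)$ further caps. ∎

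## §5 Nests of Depth Two and Three

**Main Theorem.**

*(a) For each $\delta>0$, the fraction of functions $f:Q_n\to\{0,1\}$ satisfying*
$$(1-\delta)\frac{2^n}{n\log n}\le L_\infty(f)\le L_2(f)\le(1+\delta)\frac{2^n}{n\log n}\quad\text{and}\quad L_1(f)\ge\frac{2^n}{21n}$$
*tends to 1 as $n\to\infty$.*

*(b) $L_1(n)=2^{n-1}$ and $L_2(n)=\Theta(2^n/n)$. Uniformly for $3\le p\le\infty$,*
$$L_p(n)=\Theta\Big(\frac{2^n}{n\log n}\Big).$$

**Proof.** By §2, only the upper bounds for $L_2(f)$ in (a) and for $L_3(n)$ in (b) remain. Write $Q_n=Q_N\times Q_k$. Let $\mathcal H=\mathcal H_1,\dots,\mathcal H_{3\lambda}$ be distinct cosets of the Hamming code in $Q_k$, and put
$$R^*=(R\times Q_k)\cup(Q_N\times\mathcal H).$$

*The false vertices outside $R^*$.* Put $\beta=\lfloor(1-\varepsilon)\log n\rfloor$ for (a) and $\beta=\lfloor0.02\log n\rfloor$ for (b). Cover the $k$ neighbors of each point of $\mathcal H$ by $\lceil k/\beta\rceil$ *blocks* of exactly $\beta$ of these neighbors. There are $(1+o(1))2^k/\beta$ blocks in all.

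For a block $B$, color $x\in Q_N$ by the pattern $(f(x,z))_{z\in B}$. Let $A$ be a monochromatic $R$-cap, with half-space $\{E\le0\}$, and let $B'\subset B$ be the zero set of its pattern. Let $D$ be the function (2.1) for the star formed by $B'$ and its center. For large $\Lambda$, the half-space
$$\Lambda D(z)+E(x)\le0$$
contains $A\times B'$, and its other vertices lie in $R^*$. So it contains no true vertex outside $R^*$.

Apply Lemma 5 or Lemma 4 to each block. We obtain a family of *main cuts* which, outside $R^*$, together contain all the false vertices and no true ones. For uniformly random $f$, their expected number is at most
$$(1+o(1))\frac{2^k}\beta\cdot\frac{2^N}n=\frac{1+o(1)}{1-\varepsilon}\cdot\frac{2^n}{n\log n}. \tag{5.1}$$
For arbitrary $f$, their number is $O(2^n/(n\log n))$.

*The vertices of $R^*$.* For $1\le i\le3\lambda$ put
$$Y_i=(R\times\mathcal H_i)\cup(Q_{N-k}\times\mathcal H_i\times\mathcal H).$$
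Each vertex of $R^*$ is within distance one of a member of each $Y_i$, and these $3\lambda$ members can be taken distinct. Moreover
$$|Y_i|\le\Big(3\lambda^{-12}+\frac1{k+1}\Big)\frac{2^n}{k+1}=O\Big(\frac{2^n}{n\lambda^{11}}\Big).$$

For (b), take $\varepsilon=1/4$ and use three rounds.

1. Cut off the false vertices of $Y_1$ singly.
2. At each vertex of $Y_1$, cut off the star formed with its true neighbors.
3. At each vertex of $Y_1$, cut off the star formed with its false neighbors. Make the main cuts as well.

Round 2 removes only true vertices, among them all the true vertices of $R^*$ and of $Y_1$. Round 3 therefore removes only false vertices, and it leaves none. The size is the number of main cuts plus at most $3|Y_1|$. This proves (b).

For (a), use two rounds.

1. At each true vertex of $Y_1\cup\dots\cup Y_{3\lambda}$, cut off the star formed with its true neighbors. Cut off singly any true vertex of $R^*$ that these stars miss.
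2. Proceed as in round 3 above.

A true vertex of $R^*$ is missed only if its $3\lambda$ chosen members of the $Y_i$ are all false. This has probability $2^{-3\lambda}\le n^{-3}$. So the expected size of the nest is again bounded by (5.1).

Since $\varepsilon$ is arbitrary, the variable $Z=L_2(f)\,n\log n/2^n$ satisfies $\limsup\mathbb EZ\le1$. Lemma 1 gives $\mathbb E(1-Z)^+\to0$. Hence $\mathbb E(Z-1)^+\to0$, and (a) follows. ∎

The main cuts alone show that the gap between depth one and all greater depths is due to a vanishing fraction of the vertices.

**Corollary.** *There is a set $R^*\subset Q_n$ of $o(2^n)$ vertices such that every Boolean function agrees, outside $R^*$, with the indicator of a single convex polytope with $O(2^n/(n\log n))$ facets. No exceptional set of size $o(2^n)$ allows a smaller order.*

**Proof.** Delete the main cuts of part (b) from $\mathbb R^n$. For the converse, multiply the count in Lemma 1 by the $2^{o(2^n)}$ choices of values on the exceptional set. ∎

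**Remark.** We have not determined the leading constant of $L_p(n)$ for any $p\ge2$. In particular we do not know whether $L_3(n)/L_\infty(n)\to1$. Also, (b) compares maxima over all functions. An individual function may still profit greatly from further depth [10].

## References

[1] M. Anthony, Generalization error bounds for threshold decision lists, *J. Mach. Learn. Res.* 5 (2004), 189–217.

[2] F. Castillo and L. Ferroni, Almost factorial many facets for 0/1-polytopes, arXiv:2608.27247.

[3] A. Chattopadhyay, M. Mahajan, N. Mande and N. Saurabh, Lower bounds for linear decision lists, arXiv:1901.05911.

[4] C. K. Chow, On the characterization of threshold functions, *Proc. Symp. Switching Circuit Theory and Logical Design* (1961), 34–38.

[5] S. A. Cook, The complexity of theorem-proving procedures, *Proc. 3rd ACM Symp. Theory of Computing* (1971), 151–158.

[6] P. Hajnal, Z. Liu and Gy. Turán, Nearest neighbor representations of Boolean functions, arXiv:2004.01741.

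[7] R. G. Jeroslow, On defining sets of vertices of the hypercube by linear inequalities, *Discrete Math.* 11 (1975), 119–124.

[8] O. B. Lupanov, On a method of circuit synthesis, *Izv. VUZ Radiofizika* 1 (1958), 120–140.

[9] O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, *Fund. Math.* 10 (1927), 116–168.

[10] V. Podolskii and M. Prior, Alternation depth of threshold decision lists, *Proc. ICALP 2026*, LIPIcs 374, article 148.

[11] R. Shonkwiler, Separating the vertices of N-cubes by hyperplanes and its application to artificial neural networks, *IEEE Trans. Neural Networks* 4 (1993), 343–347.

[12] Gy. Turán and F. Vatan, Linear decision lists and partitioning algorithms for the construction of neural networks, in *Foundations of Computational Mathematics*, Springer (1997), 414–423.

[13] Yu. A. Zuev and L. I. Lipkin, Estimating the efficiency of threshold representations of Boolean functions, *Cybernetics* 24 (1988), 713–723.
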